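# Inferring Differential Hubs in Dense Graphical Models Measured on Unknown Scales

Claude

*Autonomous unpublished manuscript*

**Abstract:** Direct methods for differential networks do not require the two networks to be sparse. Their target, a difference of precision matrices, depends on the units of measurement: rescaling one variable can turn it into a hub. We study instead the graph of pairs whose partial correlations differ. Two samples of size $n$ follow $d$-dimensional Gaussian copula models with unknown and possibly different marginals. The latent correlation matrices have bounded condition number and are otherwise arbitrary. Suppose that $d\to\infty$, that $\log d=n^{o(1)}$, and that the graph has at most $n^{1-\epsilon}$ edges and maximum degree at most $n^{1/2-\epsilon}$. We give a polynomial-time, rank-based procedure whose edge statistics are asymptotically standard normal under the null. It yields a valid hub test and finds every partial correlation that changes by at least $6\sqrt{\log d/n}$. Neither exponent can be raised for root-$n$ edge tests.

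With more than $n$ edges, unknown scales have a cost. Consider Gaussian data, a large enough constant bound on the condition number, and $s^3\le d\le s^{O(1)}$. Detecting up to $s$ changes, each of at least a small fixed size, takes $O(\log d)$ samples when the units of the groups match, but $s^{1/2+o(1)}$ samples when the units are unknown. Low-degree polynomials then need $s^{1-o(1)}$ samples.

*Key words and phrases:* Differential network; Gaussian copula; low-degree polynomials; maximum degree; partial correlation.

## 1. Introduction

A graphical model records which pairs of variables remain dependent after all other variables are accounted for. In genomics and neuroscience, one often asks how this structure differs between two populations. Nodes at which many connections change, called differential hubs, are of particular interest as candidate drivers of the difference (Mohan et al., 2014).

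Methods for comparing two networks fall into two groups. The first estimates both networks and then compares precision entries (Xia et al., 2015) or partial correlations (Liu, 2017). It requires each network to be sparse. The second estimates the difference of the precision matrices directly and requires sparsity only of that difference (Zhao et al., 2014; Yuan et al., 2017). Xu and Gu (2016) gave a rank-based version, and Zhao et al. (2024) obtained a minimax estimation rate.

Inference for the direct approach has needed further assumptions. Kim et al. (2021) assume a sparse inverse Hessian. Zhou, Tan and Lu (preprint), the starting point of this paper, test for a differential hub by extending the combinatorial inference of Neykov et al. (2019). They assume Gaussian data, precision matrices with bounded $\ell_1$ norm, and $s\log d=o(\sqrt n)$, where $s$ counts the changed entries. Hellstern et al. (2026) observe that such assumptions tend to restrict the individual networks, and that it is not settled when a differential edge is testable.

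The direct approach also has a more basic limitation. A difference of precision matrices does not separate a change in dependence from a change in scale. In a dense network, a gene whose expression is simply doubled becomes a differential hub, although none of its partial correlations has moved. Thus the first group of methods can treat a scale-free target but needs sparse networks, while the second allows dense networks but treats a different target.

We ask whether the scale-free target can be inferred when the networks are dense. Let $\Omega_{ij}$ be the difference between the two partial correlations of variables $i$ and $j$, each given all other variables. For a specified $k$, we consider

$$H_0:\max_j\|\Omega_{\bullet j}\|_0\le k\qquad\text{versus}\qquad H_1:\max_j\|\Omega_{\bullet j}\|_0>k, \tag{1.1}$$

and, for a single edge,

$$H_{0,ij}:\Omega_{ij}=0\qquad\text{versus}\qquad H_{1,ij}:\Omega_{ij}\ne0. \tag{1.2}$$

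Let the graph of $\Omega$ have $s$ edges and maximum degree $m$. We assume throughout that the two correlation matrices are well conditioned. There are three results.

1. If $s\le n^{1-\epsilon}$, $m\le n^{1/2-\epsilon}$ and $\log d=n^{o(1)}$, root-$n$ inference for (1.1) and (1.2) is possible in polynomial time. Each variable may undergo an unknown increasing transformation, different in the two groups. No sparsity or $\ell_1$ bound is placed on either network (Theorem 4.1 and Corollary 4.2).
2. Both exponents are optimal for (1.2) when $d\ge s^3$, even for Gaussian data (Theorem 4.3).
3. For $d\ge s^3$ and a large enough constant bound on the condition number, rescaling can conceal many strong hubs. For fixed $k$, no test distinguishes them from two identical networks when $n\ll\sqrt s$, and no low-degree polynomial does so when $n\le s^{1-\epsilon}$ (Theorem 4.4). An exhaustive search detects the change with $O(\sqrt s\log d)$ samples. In matching units, $O(\log d)$ samples would suffice (Theorem 4.5).

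To our knowledge, the first result is the first guarantee of this kind for partial correlations of dense networks with $d\gg n$. It also treats one non-Gaussian setting, a direction raised by Zhou, Tan and Lu.

Section 2 reviews the role of scale and states the model. Section 3 describes the procedure, and Section 4 states the results. All proofs are in the Supplementary Material after the discussion.

**Notation:** We write $[d]=\{1,\dots,d\}$. The spectral, Frobenius, entrywise maximum and entrywise $\ell_1$ norms are $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ and $\|\cdot\|_{1,1}$, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The standard normal distribution function is $\Phi$. Positive constants $c,C,C_1,\dots$ depend only on the eigenvalue bound $\kappa$ introduced below, and $c,C$ may change between lines. A maximum over an empty set is zero.

## 2. A Brief Review on Differential Networks and Scale

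Direct methods target $\Delta=\Theta_Y-\Theta_X$, the difference of two precision matrices. If $Y$ is obtained from $X$ by doubling the first coordinate, then $\Delta_{1j}=-\Theta_{X,1j}/2$ for all $j\ne1$. Every neighbor of node 1 becomes a differential neighbor.

Standardizing within each group does not solve the problem. On a pair with $\Delta_{ij}=0$, the inverse correlation matrices differ by $\Theta_{X,ij}(\sigma_{Y,i}\sigma_{Y,j}-\sigma_{X,i}\sigma_{X,j})$, where $\sigma$ denotes a marginal standard deviation. One changed edge typically moves the variances of its endpoints and of the nodes correlated with them. The standardized difference is then dense. The natural normalization uses the conditional variances $1/\Theta_{jj}$, but estimating these accurately in a dense model takes nearly $d$ samples (Kong and Valiant, 2018).

We use the Gaussian copula model (Liu et al., 2009). Let $X\sim N_d(0,R_X)$ and $Y\sim N_d(0,R_Y)$, where $R_X$ and $R_Y$ are correlation matrices. We observe $n$ independent copies of $(f_{X,j}(X_j))_{j\le d}$ and, independently, $n$ copies of $(f_{Y,j}(Y_j))_{j\le d}$. The $2d$ functions $f_{g,j}$ are strictly increasing and unknown. We call the model *Gaussian* if they are all linear.

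For $g\in\{X,Y\}$ and $U\subseteq[d]$, let $\rho^g_{ij}(U)$ be the partial correlation of latent coordinates $i$ and $j$ given those in $U\setminus\{i,j\}$. Define

$$\Omega_{ij}=\rho^Y_{ij}([d])-\rho^X_{ij}([d]),\qquad \Omega_{jj}=0 .$$

The differential graph has an edge wherever $\Omega_{ij}\neq0$. Let $\mathcal U(\kappa,s,m)$ be the class of models in which the eigenvalues of $R_X$ and $R_Y$ lie in $[1/\kappa,\kappa]$, and the differential graph has at most $s$ edges and maximum degree at most $m$.

## 3. Statistical Inference

We do not estimate either network. For each pair we choose a set $U$ of fewer than $n$ variables, the same in both groups, and compare $\rho^X_{ij}(U)$ with $\rho^Y_{ij}(U)$. Each may be far from the full partial correlation. For a suitable $U$, however, their difference is nearly a positive multiple of $\Omega_{ij}$.

Set $J=\lceil\log(nd)\rceil$. Let $b=J^L$ be the largest integer power of $J$ that is at most $n/J^8$. Split each sample into:

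- a calibration sample of size $n_0=\lfloor n/J\rfloor$;
- $J^3$ pilot batches, each of size $\lfloor n/J^4\rfloor$;
- a main sample with the remaining $n_1\ge n-2n/J$ observations.

Replace each pilot or main observation $x$ of a variable by its normal score $\Phi^{-1}\{(1+r)/(n_0+2)\}$. Here $r$ counts the calibration values of that variable, in the same group, that are at most $x$. We write $\widehat\rho^{\,g}_{ij}(U)$ for the ordinary centered sample partial correlation of these scores, set to zero if the relevant sample covariance matrix is singular.

### 3.1 Selecting a Conditioning Set

Fix a pair $i,j$ and a set $U$ containing it. The *leakage* to a node $\ell\notin U$ is

$$\lambda_\ell(U)=\max_{g\in\{X,Y\}}\ \max_{a\in\{i,j\}}|\rho^g_{a\ell}(U)|,\qquad\text{and we put}\quad \lambda(U)=\max_{\ell\notin U}\lambda_\ell(U).$$

We want $\lambda(U)$ to be nearly as small as $n^{-1/2}$. Adding nodes can create new leakage, and adding them one at a time would need too many fresh batches. Algorithm 1 therefore adds groups of decreasing size and backtracks at each size.

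**Algorithm 1** (conditioning set for the pair $i,j$).

*Input:* a seed $U_0\supseteq\{i,j\}$. For $p=1,\dots,L$, put $b_p=J^{L-p}$ and $U_{p,0}=U_{p-1}$, and perform two steps.

- *Step 1.* For $t=0,\dots,J-1$, estimate all $\lambda_\ell(U_{p,t})$ from a fresh batch. Let $A_{p,t}$ contain the $b_p$ nodes with the largest estimates, and let $\widehat e_{p,t}$ be the root mean square of those estimates. Put $U_{p,t+1}=U_{p,t}\cup A_{p,t}$.
- *Step 2.* Put $U_p=U_{p,t^*}$, where $t^*\in\{0,\dots,J-1\}$ minimizes $\widehat e_{p,t}$.

*Output:* $U_L$.

If fewer than $b_p$ nodes remain, we take them all and count the missing values as zero.

### 3.2 Inference on a Single Edge and on Maximum Degree

Only differential edges with an endpoint outside $U$ bias the comparison. Algorithm 2 repeatedly locates the strong edges and places their endpoints in the seed. Within a step, all pairs use the same batches.

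**Algorithm 2** (edge and hub tests).

*Input:* a level $\alpha\in(0,1)$ and a degree $k$. Put $S_0=\emptyset$.

- *Step 1.* For $r=1,\dots,J$, run Algorithm 1 for every pair with seed $S_{r-1}\cup\{i,j\}$, obtaining $U_{ij}$. From one more batch, compute the scores $|\widehat\rho^{\,Y}_{ij}(U_{ij})-\widehat\rho^{\,X}_{ij}(U_{ij})|$. Let $S_r$ contain the endpoints of the $b$ highest-scoring pairs, or of all pairs if there are fewer.
- *Step 2.* Run Algorithm 1 with seeds $S_J\cup\{i,j\}$ to obtain the final sets $U_{ij}$. Put $\nu_{ij}=n_1-|U_{ij}|+1$, and compute from the main sample
$$Z_{ij}=\sqrt{\nu_{ij}/2}\,\big\{\operatorname{atanh}\widehat\rho^{\,Y}_{ij}(U_{ij})-\operatorname{atanh}\widehat\rho^{\,X}_{ij}(U_{ij})\big\}.$$
- *Step 3.* Let $\widehat E$ contain the pairs with $|Z_{ij}|>t_\alpha=\sqrt{2\log(d^2/\alpha)}$.

*Output:* Reject $H_0$ in (1.1) if $\widehat E$ has maximum degree greater than $k$. For a prespecified pair, reject $H_{0,ij}$ if $|Z_{ij}|>\Phi^{-1}(1-\alpha/2)$.

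Since $L\le J-1$, the procedure uses at most $(J+1)LJ+J\le J^3$ batches. It runs in time polynomial in $n$ and $d$, and it does not use $\kappa$, $s$ or $m$.

Conditioning on variables selected from several regressions is in the spirit of double selection (Belloni et al., 2014). The efficiency of normal scores for a bivariate copula correlation is due to Klaassen and Wellner (1997).

## 4. Theoretical Results

### 4.1 Asymptotic Normality and Validity of Algorithm 2

**Assumption 1.** For fixed $\kappa\ge1$ and $\epsilon\in(0,1/2)$, the model belongs to $\mathcal U(\kappa,n^{1-\epsilon},n^{1/2-\epsilon})$. Moreover, $n,d\to\infty$ and $\log d=n^{o(1)}$.

All limits in this subsection are uniform over this class.

**Theorem 4.1.** Under Assumption 1, with probability tending to one,

$$\max_{i<j}\Big|Z_{ij}-\sqrt{\nu_{ij}/2}\;w_{ij}\,\Omega_{ij}-W_{ij}\Big|\le C/J .$$

Here $1\le w_{ij}\le C$ and $\nu_{ij}/n\to1$ uniformly. Given the calibration and pilot data, $W_{ij}$ is distributed as the difference of two independent $\chi^2_{2\nu_{ij}}$ variables, divided by $\sqrt{8\nu_{ij}}$. In particular, $Z_{ij}\rightsquigarrow N(0,1)$ whenever $\Omega_{ij}=0$.

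Because $w_{ij}\ge1$, conditioning on only part of the network does not weaken the signal. The detection threshold below is therefore free of $\kappa$.

**Corollary 4.2.** Under Assumption 1, for fixed $\alpha$:

(a) With probability at least $1-\alpha-o(1)$, every pair in $\widehat E$ is a differential edge, and $Z_{ij}$ has the sign of $\Omega_{ij}$.

(b) With probability tending to one, $\widehat E$ contains every pair with $|\Omega_{ij}|\ge6\sqrt{\log d/n}$.

Hence the test of (1.1) has asymptotic level at most $\alpha$. Its power tends to one if some node has $k+1$ edges of the size in (b).

By (a), evaluating any increasing graph invariant at $\widehat E$ gives an asymptotic lower confidence bound for that invariant.

### 4.2 Optimality of the Scaling Conditions

**Theorem 4.3.** Let $\kappa\ge4$, $m\ge2$, $s\ge2m$ and $d\ge s^3$. Suppose that $n\to\infty$, $0<\delta\to0$ and $n\delta=o(m+\sqrt s)$. Over the Gaussian models in $\mathcal U(\kappa,s,m)$, every test of $\Omega_{12}=0$ against $|\Omega_{12}|\ge\delta$ has worst-case type I and type II errors summing to at least $1-o(1)$.

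Thus root-$n$ edge tests do not exist when $m\gg\sqrt n$ or $s\gg n$. The proof adapts the sparse mixture of Ren et al. (2015) and the dense mixture used for detection in regression (Ingster et al., 2010).

### 4.3 The Cost of Unknown Scales

The next result concerns strong changes rather than changes of size $n^{-1/2}$.

**Theorem 4.4.** There are absolute constants $\kappa_0,\beta_0>0$ with the following property. Let $k\ge0$, $\bar s=s/(k+1)\to\infty$ and $d\ge s^3$. There exist laws $P_0$ and $P_1$ for the data such that:

- $P_0$ is a Gaussian model in $\mathcal U(\kappa_0,0,0)$ in which the two groups have the same distribution.
- $P_1$ is a mixture of Gaussian models in $\mathcal U(\kappa_0,s,k+1)$. In each of them the differential graph is a nonempty disjoint union of stars with $k+1$ edges, and $|\Omega_{ij}|\ge\beta_0/\sqrt{k+1}$ on every edge.

Moreover:

(a) If $n=o(\bar s)$ and $n^2=o(\bar s\log d)$, the total variation distance between $P_0$ and $P_1$ tends to zero.

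(b) If $D\ge1$ and $D(n+D)\log s=o(\bar s)$, then, uniformly over polynomials $f$ of degree at most $D$ in the data,

$$|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}.$$

The mechanism resembles Simpson's paradox. The same edge is strengthened in three different bivariate models, yet the correlation of their mixture does not move. A dense rotation turns this mixture into a single Gaussian network.

To measure the cost, consider the detection problem

$$\Omega=0\qquad\text{versus}\qquad \Omega\neq0\text{ with }|\Omega_{ij}|\ge\beta\text{ on every edge}, \tag{4.1}$$

over the Gaussian models in $\mathcal U(\kappa,s,s)$, where $s\ge1$ and $0<\beta\le2$. We say that the *units match* if the precision matrices of the two observed vectors have the same diagonal. The graph of $\Omega$ is then the graph of $\Delta$.

**Theorem 4.5.** For known $\kappa$ and $s$, there is a test of (4.1) with total error at most $C/d$ in each of the following cases:

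(a) the units are unknown and $n\ge C\beta^{-2}\sqrt s\log d$;

(b) the units match and $n\ge C\beta^{-2}\log d$.

Fix $\kappa\ge\kappa_0$ and $\beta\le\beta_0$, and let $s\to\infty$ with $s^3\le d\le s^{O(1)}$. Degrees are then bounded, because $\|\Omega\|_2\le C$. Theorem 4.4 with $k=0$, Theorem 4.5 and Corollary 4.2 give the following sample sizes for (4.1).

| Setting | Sufficient | Necessary |
|---|---|---|
| Matching units | $O(\log d)$ | |
| Unknown units, any test | $O(\sqrt s\log d)$ | order $\sqrt{s\log d}$ |
| Unknown units, restricted computation | $s^{1+\epsilon}$, in polynomial time | $s^{1-o(1)}$, for polynomials of degree $s^{o(1)}$ |

Failure of low-degree polynomials is commonly taken as evidence of computational hardness (Kunisky et al., 2019). It is not a proof that all polynomial-time tests fail.

## 5. Discussion

Changes in partial correlation between two dense, well-conditioned networks can be tested at the parametric rate, without knowing the marginal distributions. This holds up to nearly $n$ changed edges and degree nearly $\sqrt n$. Beyond $n$ edges, the scale-free detection problem is provably harder than its counterpart in matching units.

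The results have several limits. The splitting scheme was chosen for the proof, and we make no claim about its finite-sample performance. The factors $w_{ij}$ are unknown, so we infer whether $\Omega_{ij}$ is zero and what its sign is, but not its exact value. The constant $\kappa_0$ is large and has not been optimized. It remains open whether unlimited computation can recover the graph, or test the composite null (1.1), from $s^{1/2+o(1)}$ samples.

## Supplementary Material

### S1. Standard Tools

**(T1)** (Vershynin, 2018, Theorems 4.6.1 and 6.2.1.) Let $\widehat\Sigma$ be the second moment matrix of $N$ independent $N_u(0,\Sigma)$ vectors with $\|\Sigma\|_2\le C$, and let $B$ be a fixed symmetric matrix. Each of the following holds with probability at least $1-2e^{-x}$:

$$\|\widehat\Sigma-\Sigma\|_2\le C\Big(\sqrt{\tfrac{u+x}N}+\tfrac{u+x}N\Big),\qquad |\langle B,\widehat\Sigma-\Sigma\rangle|\le C\Big(\|B\|_F\sqrt{\tfrac xN}+\|B\|_2\tfrac xN\Big).$$

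**(T2)** (Tropp, 2012, Theorem 1.6.) Let $M_1,\dots,M_N$ be i.i.d. matrices with both dimensions at most $n$. Suppose $\|M_t\|_2\le B$, and that $\mathbb EM_tM_t^T$ and $\mathbb EM_t^TM_t$ have spectral norm at most $\sigma^2$. With probability at least $1-e^{-10J}$,
$$\Big\|\sum_t(M_t-\mathbb EM_t)\Big\|_2\le C(\sigma\sqrt{NJ}+BJ).$$

**(T3)** (Chen et al., 2015, Theorem 1.) If $X\sim N(0,R)$ for a correlation matrix $R\preceq\kappa I$, then $\mathbb E\prod_j\phi_j(X_j)\le\prod_j\{\mathbb E\phi_j(X_j)^\kappa\}^{1/\kappa}$ for nonnegative functions $\phi_j$.

**(T4)** The mixture of $N(\theta,V)$ over a bounded random $\theta$ has chi-square divergence $\mathbb E\exp(\theta^TV^{-1}\theta')-1$ from $N(0,V)$, where $\theta'$ is an independent copy. Total variation is at most the square root of this divergence.

**(T5)** (Hoeffding, 1963, Theorem 4.) If $T,T'$ are independent uniform $q$-subsets of $[M]$ and $x\ge1$, then $\mathbb E\,x^{|T\cap T'|}\le\exp\{(x-1)q^2/M\}$.

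### S2. Bias and Leakage

Partial correlations do not depend on scale. In this section we rescale the latent vectors so that their precision matrices $\Theta_X,\Theta_Y$ have unit diagonal. The covariance matrices $\Sigma_g=\Theta_g^{-1}$ then have eigenvalues in $[\kappa^{-1},\kappa^2]$, and

$$\Omega=\Theta_X-\Theta_Y,\qquad \Sigma_Y-\Sigma_X=\Sigma_X\Omega\Sigma_Y. \tag{S.1}$$

Fix $U\supseteq\{i,j\}$ and put $K_g=K_g(U)=(\Sigma_{g,UU})^{-1}$. Since $K_g$ is a Schur complement in $\Theta_g$, we have $\kappa^{-2}\le K_{g,aa}\le1$. For $a\in\{i,j\}$, write

$$\Sigma_{g,\bullet U}K_ge_a=e_a+r^g_a .$$

The vector $r^g_a$ vanishes on $U$. For $\ell\notin U$, its entry $r^g_{a,\ell}$ is the coefficient of variable $a$ in the regression of variable $\ell$ on $U$. This coefficient equals $\rho^g_{a\ell}(U)$ times a ratio of two conditional standard deviations. Hence

$$c|\rho^g_{a\ell}(U)|\le|r^g_{a,\ell}|\le C|\rho^g_{a\ell}(U)|. \tag{S.2}$$

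Let $\mu(U)=\max\{|\Omega_{aa'}|:\{a,a'\}\not\subseteq U\}$.

**Lemma S1.** For every model in $\mathcal U(\kappa,s,m)$ and every $U\supseteq\{i,j\}$, there is $w\in[1,\kappa^2]$ such that

$$|\rho^Y_{ij}(U)-\rho^X_{ij}(U)-w\,\Omega_{ij}|\le C\mu(U)\{m\lambda(U)+s\lambda(U)^2\}.$$

*Proof.* We have $K_X-K_Y=K_X(\Sigma_Y-\Sigma_X)_{UU}K_Y$. By (S.1), for $a,a'\in\{i,j\}$,

$$(K_X-K_Y)_{aa'}=(e_a+r^X_a)^T\,\Omega\,(e_{a'}+r^Y_{a'}).$$

Expand the product. Each of the two terms linear in $r$ has at most $m$ nonzero summands, of size at most $C\lambda(U)\mu(U)$. The quadratic term has at most $2s$ nonzero summands, of size at most $C\lambda(U)^2\mu(U)$. So $(K_X-K_Y)_{aa'}$ differs from $\Omega_{aa'}$ by at most the stated bound. This includes $a=a'$, where $\Omega_{aa}=0$.

Since $\rho^g_{ij}(U)=-K_{g,ij}/(K_{g,ii}K_{g,jj})^{1/2}$,

$$\rho^Y_{ij}(U)-\rho^X_{ij}(U)=\frac{(K_X-K_Y)_{ij}}{(K_{X,ii}K_{X,jj})^{1/2}}+O\big(|(K_X-K_Y)_{ii}|+|(K_X-K_Y)_{jj}|\big).$$

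Take $w=(K_{X,ii}K_{X,jj})^{-1/2}$. ∎

**Lemma S2.** Every set formed by Algorithm 1 has at most $|U_0|+2b$ elements. If every estimated leakage is within $\zeta$ of its true value, then $\lambda(U_L)\le C^{L+1}(b^{-1/2}+\zeta)$.

*Proof.* Put $b_0=b$. Phase $p$ adds at most $Jb_p=b_{p-1}$ nodes, which gives the size bound.

Define $F(U)=\sum_g\{K_g(U)_{ii}+K_g(U)_{jj}\}\in[0,4]$. For $A$ disjoint from $U$, block inversion gives

$$K_g(U\cup A)_{aa}-K_g(U)_{aa}=(r^g_{a,A})^T\,\Sigma_{g,AA\mid U}^{-1}\,r^g_{a,A},$$

where $\Sigma_{g,AA\mid U}$ is the conditional covariance matrix. Its eigenvalues lie in $[\kappa^{-1},\kappa^2]$. By (S.2),

$$c\sum_{\ell\in A}\lambda_\ell(U)^2\le F(U\cup A)-F(U)\le C\sum_{\ell\in A}\lambda_\ell(U)^2. \tag{S.3}$$

Comparisons of this type are standard for forward regression (Das and Kempe, 2011).

Let $e_p(U)$ be the root mean square of the $b_p$ largest leakages from $U$, padded with zeros if necessary. The lower bound in (S.3) gives $e_0(U_0)\le Cb^{-1/2}$.

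In phase $p$, the true leakages over $A_{p,t}$, padded in the same way, have root mean square at least $\widehat e_{p,t}-\zeta$. Apply the lower bound in (S.3) to each of the $J$ additions, and the upper bound to their union. This gives

$$cJb_p(\widehat e_{p,t^*}-\zeta)_+^2\le F(U_{p,J})-F(U_{p-1})\le Cb_{p-1}\,e_{p-1}(U_{p-1})^2 .$$

Also $e_p(U_p)\le\widehat e_{p,t^*}+\zeta$. Since $Jb_p=b_{p-1}$, we obtain $e_p(U_p)\le Ce_{p-1}(U_{p-1})+2\zeta$. Iterate, and note that $e_L=\lambda$ because $b_L=1$. ∎

### S3. Partial Correlations of Normal Scores

We work under Assumption 1, with $n$ large, and treat one group. The scores depend only on ranks, so we may assume that $X\sim N(0,R)$ is observed. Variable $j$ is then transformed by $h_j=\Phi^{-1}\circ\widehat F_j$, where $\widehat F_j$ is the adjusted empirical distribution function from Section 3. Note that $|h_j|\le\sqrt{2J}$.

**Lemma S3.** With probability tending to one, the calibration sample satisfies

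$$\max_j\int\{h_j(x)-x\}^2\,d\Phi(x)\le\tau:=CJ^3/n .$$

*Proof.* Put $\epsilon_0=J/n_0$ and $\pi(x)=\min\{\Phi(x),1-\Phi(x)\}$. Apply Bernstein's inequality at the points $\Phi^{-1}(t/n_0)$, take a union bound over $t$ and $j$, and use monotonicity between these points. With probability tending to one,

$$|\widehat F_j(x)-\Phi(x)|\le C\{\sqrt{\pi(x)\epsilon_0}+\epsilon_0\}\quad\text{for all }j,x .$$

For $\pi(x)\ge C_1\epsilon_0$, with $C_1$ large, the right side is at most $\pi(x)/2$. Since $(\Phi^{-1})'(y)\le C/\min(y,1-y)$, we get $\{h_j(x)-x\}^2\le C\epsilon_0/\pi(x)$ in this region. As $\pi(X_j)$ is uniform on $(0,1/2)$, the region contributes at most $C\epsilon_0J$ to the integral.

The remaining region consists of two Gaussian tails of total probability $2C_1\epsilon_0$. There $\{h_j(x)-x\}^2\le4J+2x^2$, so it also contributes at most $C\epsilon_0J$. Finally, $\epsilon_0J\le CJ^3/n$. ∎

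The next lemma rests on a cancellation. To first order, errors in the marginal transformations act on the covariance matrix as a change of scale, which partial correlations ignore.

**Lemma S4.** Condition on a calibration sample satisfying Lemma S3. Fix $U\supseteq\{i,j\}$ with $|U|\le7b$, and take an independent sample of size $N$, where $\lfloor n/J^4\rfloor\le N\le n$. Put $\nu=N-|U|+1$. There are i.i.d. variables $\psi_t$, each distributed as half the difference of two independent $\chi^2_1$ variables, such that with probability at least $1-Ce^{-10J}$,

$$\Big|\operatorname{atanh}\widehat\rho_{ij}(U)-\operatorname{atanh}\rho_{ij}(U)-\frac1\nu\sum_{t\le\nu}\psi_t\Big|\le\frac{CJ^3\sqrt b}N,\qquad\Big|\frac1\nu\sum_{t\le\nu}\psi_t\Big|\le C\sqrt{\frac JN}.$$

*Proof.* All vectors below are restricted to $U$.

*Step 1: removing location and scale.* Write $h_\ell(X_\ell)=a_\ell+c_\ell(X_\ell+\xi_\ell)$, where $\xi_\ell$ is a function of $X_\ell$ orthogonal to $1$ and $X_\ell$. By Lemma S3, $a_\ell^2+(c_\ell-1)^2+c_\ell^2\mathbb E\xi_\ell^2\le\tau=o(1)$. The scores therefore have the same sample partial correlations as $X+\xi$.

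Gaussian conditional means are linear, so $\mathbb EX\xi^T=0$. Expand $\xi_\ell=\sum_{h\ge2}\gamma_{\ell h}H_h(X_\ell)$ in orthonormal Hermite polynomials. With $\circ$ denoting the entrywise product,

$$\operatorname{Var}(v^T\xi)=\sum_{h\ge2}(v\circ\gamma_{\bullet h})^TR^{\circ h}(v\circ\gamma_{\bullet h})\le C\tau\|v\|_2^2. \tag{S.4}$$

Here we used that entrywise multiplication by a correlation matrix does not increase the spectral norm.

*Step 2: truncation.* Choose $C_1$ so that $\mathbb P(\|X\|_\infty>C_1\sqrt J)\le e^{-12J}$. When $|X_\ell|\le C_1\sqrt J$, we have $\xi_\ell^2\le C_2J$. Thus

$$\omega_\ell=\frac{\xi_\ell^2\,1\{|X_\ell|\le C_1\sqrt J\}}{\kappa C_2J}\in[0,1/\kappa].$$

By (T3) and $b\tau=o(1)$, we have $\mathbb E\exp(\sum_\ell\omega_\ell)\le\exp(2\sum_\ell\mathbb E\omega_\ell)\le e$. By Markov's inequality, the event

$$\mathcal E=\{\|X\|_\infty\le C_1\sqrt J,\ \|\xi\|_2\le C_3J\}$$

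has probability at least $1-e^{-11J}$ for $C_3$ large. It holds for all $N$ observations with probability at least $1-e^{-10J}$.

*Step 3: comparison with Gaussian data.* Let $\widetilde X=(1,X^T)^T$ and $M=\widetilde X\xi^T1_{\mathcal E}$. Then $\|M\|_2\le C\sqrt bJ^{3/2}$, and (S.4) gives $\|\mathbb EM^TM\|_2\le CbJ\tau$. For a unit vector $v$, we have $\mathbb E\{(v^T\widetilde X)^2\mid X_\ell\}\le C(1+X_\ell^2)$. Hence

$$v^T\mathbb E(MM^T)v\le\sum_\ell\mathbb E\big[\xi_\ell^2\,1\{|X_\ell|\le C_1\sqrt J\}\,(v^T\widetilde X)^2\big]\le CbJ\tau .$$

Since $\mathbb E\widetilde X\xi^T=0$, Hölder's inequality and (S.4) give $\|\mathbb EM\|_2\le C\,\mathbb P(\mathcal E^c)^{1/4}\le C/n$.

Apply (T2) to $M$. Apply it also to $\xi\xi^T1_{\mathcal E}$, which has $B\le CJ^2$, $\sigma^2\le CJ^2\tau$ and mean of norm at most $C\tau$. Using $N\tau\le CJ^3$, we obtain

$$\Big\|\sum_{t\le N}\widetilde X_t\xi_t^T\Big\|_2\le C\sqrt bJ^{5/2},\qquad\Big\|\sum_{t\le N}\xi_t\xi_t^T\Big\|_2\le CJ^3 .$$

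The first bound includes the sample mean of $\xi$. Since $b+J=o(N)$, (T1) shows that the sample mean of $X$ is bounded and that its centered sample covariance matrix has eigenvalues in $[c,C]$. The centered sample covariance matrices of $X+\xi$ and $X$ therefore differ in spectral norm by at most $CJ^3\sqrt b/N=o(1)$.

On matrices with eigenvalues in a fixed compact subset of $(0,\infty)$, a partial correlation is Lipschitz in the spectral norm and bounded away from $\pm1$. It remains to prove the lemma for the Gaussian data.

*Step 4: the Gaussian expansion.* Regress $X_i$ and $X_j$ on an intercept and the other variables in $U$. After scaling, the residual cross-product matrix is a sum of $\nu$ independent outer products of normal pairs $(x_t,y_t)$ with unit variances and correlation $\rho=\rho_{ij}(U)$ (Anderson, 2003, Section 4.3).

By (T1), their three empirical second moments are within $C\sqrt{J/N}$ of their means. Taylor's theorem gives the expansion with remainder $O(J/N)$ and

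$$\psi_t=\frac{x_ty_t-\rho(x_t^2+y_t^2)/2}{1-\rho^2}=\frac12\left\{\frac{(x_t+y_t)^2}{2(1+\rho)}-\frac{(x_t-y_t)^2}{2(1-\rho)}\right\}.$$

The two terms in braces are independent $\chi^2_1$ variables. The same moment bounds control $\nu^{-1}\sum_t\psi_t$. ∎

### S4. Proofs of Theorem 4.1 and Corollary 4.2

Every seed has at most $2b+2$ elements. By Lemma S2, every computed partial correlation involves at most $7b$ variables. Its conditioning set depends only on the calibration sample and earlier batches. There are $O(J^3d^3)$ such computations. So, with probability tending to one, the conclusion of Lemma S4 holds for all of them. We work on this event.

All pilot estimates then have error at most $\zeta=CJ^3/\sqrt n$. We have $b\ge n/J^9$, $J=n^{o(1)}$ and $L\le\log n/\log\log n$. By Lemma S2, every output of Algorithm 1 has $\lambda(U_{ij})\le n^{-1/2+o(1)}$. For large $n$, Assumption 1 and Lemma S1 give

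$$|\rho^Y_{ij}(U_{ij})-\rho^X_{ij}(U_{ij})-w\,\Omega_{ij}|\le\eta\,\mu(S),\qquad\eta=n^{-\epsilon/2}, \tag{S.5}$$

whenever the seed contains $S$. Here $w\in[1,\kappa^2]$ depends on the pair and the set.

In round $r$, put $\delta_r=\eta\mu(S_{r-1})+2\zeta$. Every non-edge has score at most $\delta_r$. Every pair with $|\Omega_{ij}|>2\delta_r$ has score greater than $\delta_r$. The graph has at most $n^{1-\epsilon}\le b$ edges, so all such pairs are selected. Therefore

$$\mu(S_r)\le2\eta\,\mu(S_{r-1})+4\zeta .$$

Starting from $\mu(S_0)\le2$, we get $\mu(S_J)\le2(2\eta)^J+8\zeta\le9\zeta$. For the final sets, the right side of (S.5) is thus at most $9\eta\zeta=o\{1/(J\sqrt n)\}$.

By the mean value theorem, applying $\operatorname{atanh}$ multiplies the difference of the two partial correlations by a factor in $[1,C]$. Let $w_{ij}$ be $w$ times this factor. On the main sample, the remainder in Lemma S4 is at most $C/(J\sqrt n)$, because $b\le n/J^8$. Set

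$$W_{ij}=(2\nu_{ij})^{-1/2}\sum_{t\le\nu_{ij}}(\psi^Y_t-\psi^X_t).$$

This gives the expansion and the stated law of $W_{ij}$. The central limit theorem completes the proof of Theorem 4.1.

For the corollary, note that $\mathbb Ee^{\theta\psi_t}=(1-\theta^2)^{-1/2}$ for $|\theta|<1$. Chernoff's bound with $\theta=x/\sqrt{2\nu_{ij}}$ gives

$$\mathbb P(|W_{ij}|>x)\le2\exp(-x^2/2+Cx^4/n)\qquad\text{for }0\le x=O(\sqrt J).$$

Since $t_\alpha=O(\sqrt J)$, a union bound over the pairs gives $\max|W_{ij}|\le t_\alpha-C/J$ with probability at least $1-\alpha-o(1)$. On this event, $Z_{ij}>t_\alpha$ forces $\Omega_{ij}>0$, and $Z_{ij}<-t_\alpha$ forces $\Omega_{ij}<0$. This proves (a).

Similarly, $\max|W_{ij}|\le2.1\sqrt{\log d}$ with probability tending to one. We also have $t_\alpha=\{2+o(1)\}\sqrt{\log d}$. For the pairs in (b), the signal term has magnitude at least $\{3\sqrt2-o(1)\}\sqrt{\log d}$, and $3\sqrt2>4.1$. This proves (b). ∎

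### S5. Proof of Theorem 4.3

Split a vector into its first two coordinates $V$ and the remainder $V'$. Consider the precision matrix

$$\begin{pmatrix}I_2&\mathbf 1v^T\\ v\mathbf 1^T&B\end{pmatrix},$$

where $B$ has unit diagonal. The partial correlation of nodes 1 and 2 is zero. Put $\theta=v^TB^{-1}v$. Then $V$ has precision matrix $I_2-\theta\mathbf 1\mathbf 1^T$, and

$$V'\mid V\sim N\big(-B^{-1}v(V_1+V_2),\,B^{-1}\big).$$

The *decoupled* law keeps the law of $V$ and takes $V'\sim N(0,B^{-1})$ independent of $V$. Under it, nodes 1 and 2 have partial correlation $\theta/(1-\theta)$.

We use a mixture over $v$ as the null and the decoupled laws as the alternative. Let $\gamma=3\delta$. In both constructions below, $\theta\le\gamma\to0$ is nonrandom, and all correlation matrices eventually have eigenvalues in $[1/4,4]$. We condition on the observations of $V$, which have the same law under both hypotheses. With probability tending to one, $Q_g=\sum_t(V_{t1}+V_{t2})^2\le3n$ in each group $g$.

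*Case $m\ge\sqrt s$.* Take $B=I$ in both groups and $v=0$ for $X$. For $Y$, let $v$ equal $\sqrt{\gamma/m}$ on a uniform $m$-subset and zero elsewhere. The null graph has $2m$ edges and maximum degree $m$. The alternative has the single edge $\{1,2\}$, with $\Omega_{12}\ge\gamma$. By (T4) and (T5), the conditional chi-square divergence is at most

$$\exp\{(e^{3n\gamma/m}-1)m^2/(d-2)\}-1\to0 .$$

*Case $m<\sqrt s$.* Let $A$ be the adjacency matrix of a matching with $s-1$ edges. Take $B=I$ for $X$ and $B=I+A/2$ for $Y$. Both groups use the same $v$. On the two endpoints of each matching edge it takes a common value $\pm\sqrt{\gamma/(2s-2)}$, with independent uniform signs across edges. It is zero elsewhere.

Then $Av=v$, so $\theta=\gamma$ for $X$ and $\theta=2\gamma/3$ for $Y$. The null graph is the matching. The alternative adds the edge $\{1,2\}$, with $|\Omega_{12}|\ge\gamma/3$. With $\widetilde v$ an independent copy of $v$, the conditional divergence is

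$$\mathbb E\exp\{(Q_X+2Q_Y/3)\,v^T\widetilde v\}-1\le\exp\left\{\frac{(5n\gamma)^2}{2(s-1)}\right\}-1\to0 .$$

In both cases the total variation distance tends to zero. ∎

### S6. Proof of Theorem 4.4

**Step 1: a change that leaves a mixture correlation fixed.** By the intermediate value theorem, there is $y\in(96,97)$ such that

$$x=402y+73,\qquad 1/x+96/y=1. \tag{S.6}$$

For $t\in\{0,1\}$, define

$$B_1(t)=\begin{pmatrix}2/x&-t\\-t&x\end{pmatrix},\quad B_2(t)=\begin{pmatrix}160/y&-4-t\\-4-t&y\end{pmatrix},\quad B_3(t)=\begin{pmatrix}2&1-t\\1-t&1\end{pmatrix}.$$

Their determinants are $(2,144,1)$ at $t=0$ and $(1,135,2)$ at $t=1$, so all six are positive definite. With $(p_1,p_2,p_3)=(1,1296,1)/1298$,

$$1298\sum_ap_aB_a(0)^{-1}=\begin{pmatrix}x/2+9y+1&35\\35&1/x+1440/y+2\end{pmatrix},$$

$$1298\sum_ap_aB_a(1)^{-1}=\begin{pmatrix}x+48y/5+1/2&49\\49&2/x+1536/y+1\end{pmatrix}.$$

By (S.6), the lower right entries agree, and the upper left entries have ratio $49/25$. Multiplying the first coordinate by $5/7$ therefore turns the second matrix into the first.

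**Step 2: the models.** Let $Q$ be the $(k+2)\times2$ matrix with columns $e=(1,0,\dots,0)^T$ and $v=(0,1,\dots,1)^T/\sqrt{k+1}$. Put

$$\widetilde B_a(t)=QB_a(t)Q^T+I-QQ^T,\qquad D_0=\operatorname{diag}(5/7,1,\dots,1),$$

$$\Gamma^X_a=\widetilde B_a(0)^{-1},\qquad\Gamma^Y_a=D_0\widetilde B_a(1)^{-1}D_0 .$$

By Step 1, $\sum_ap_a\Gamma_a^X=\sum_ap_a\Gamma_a^Y=:\Gamma$.

Divide the variables into $M=\lfloor d/(k+2)\rfloor$ blocks of size $k+2$. Leftover variables are independent standard normals throughout. Under $P_0$, the blocks are independent with covariance $\Gamma$ in both groups.

Let $q$ be the largest multiple of 1298 that is at most $\bar s$. Then $q^2/M\le Cs^2/d\le Cd^{-1/3}$. Draw a uniform $q$-subset $T$ of the blocks and an independent Haar orthogonal $q\times q$ matrix $O$. Split the rows of $O$ into three groups of sizes $p_aq$, and let $\Pi_a$ project onto the span of group $a$. In population $g$, give the blocks in $T$ the joint covariance $\sum_a\Pi_a\otimes\Gamma_a^g$. The other blocks remain independent, as under $P_0$.

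On $T$, the precision matrix of $X$ is $\sum_a\Pi_a\otimes\widetilde B_a(0)$. Up to the rescaling by $D_0$, that of $Y$ is the same matrix minus $I_q\otimes(ev^T+ve^T)$. These two matrices have equal diagonals, and all eigenvalues lie between positive absolute constants. Hence the differential graph consists of exactly $q$ stars, and the claims about $\kappa_0$ and $\beta_0$ hold.

By concentration on the sphere and polarization, with probability tending to one,

$$\max_a\|\Pi_a-p_aI\|_{\max}\le C\sqrt{\log q/q}. \tag{S.7}$$

Let $P_1$ be the mixture over $T$ and $O$, conditioned on (S.7).

Multiply every block by $\Gamma^{-1/2}$. The directions orthogonal to the columns of $Q$ are independent standard normals under all the models, and can be integrated out. Pair the $t$th observations of the two groups. We are left with $n$ independent vectors in $(\mathbb R^4)^M$. Their covariance is $I$ under $P_0$, and $I+A$ given $(T,O)$. Here $A$ is supported on $T$, where

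$$A=\sum_a\Pi_a\otimes A_a,\qquad\sum_ap_aA_a=0,\qquad c_0I\preceq I+A_a\preceq CI, \tag{S.8}$$

for fixed $4\times4$ matrices $A_a$ and an absolute constant $c_0\in(0,1)$.

**Step 3: proof of (a).** Dropping the conditioning on (S.7) changes $P_1$ by $o(1)$ in total variation, so we drop it. Put $N=4n=o(q)$. Arrange the data as an $N\times M$ matrix with one column per block.

Let $G$ and $G'$ be standard Gaussian $N\times M$ matrices. Let $H$ be an $N\times q$ matrix with independent centered Gaussian columns, of which $p_aq$ have covariance $I_n\otimes\{(1-c_0)I+A_a\}$. Take $G,G',H,T,O$ independent. Comparing covariances shows that the data columns in $T$ have the law of $HO+\sqrt{c_0}\,G_T$.

By polar decomposition and invariance of Haar measure, $HO$ has the law of $(HH^T)^{1/2}(G'_TG_T'^{T})^{-1/2}G'_T$. The whole data matrix can thus be represented as

$$\sqrt{1-c_0}\,G'+\Xi+\sqrt{c_0}\,G,$$

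where $\Xi$ vanishes outside $T$ and

$$\Xi_T=\big\{(HH^T)^{1/2}(G'_TG_T'^{T})^{-1/2}-\sqrt{1-c_0}\,I\big\}G'_T .$$

The same representation with $\Xi=0$ gives $P_0$.

Apply (T1) to $G'_T$ and to each of the three groups of columns of $H$. By (S.8), $HH^T/q$ and $G'_TG_T'^T/q$ are within $O_P(\sqrt{N/q})$ of $(1-c_0)I$ and $I$, respectively. The matrix in braces therefore has norm $O_P(\sqrt{N/q})$. The largest squared column norm of $G'_T$ is $O_P(N+\log q)$, so that of $\Xi$ is

$$O_P\{N(N+\log q)/q\}=o_P(\log d).$$

Set $\Xi$ to zero whenever some squared column norm exceeds $(c_0/4)\log d$. This changes the law by $o(1)$.

Now condition on $G'$, which leaves $T$ uniform. Let $(\Xi',T')$ be a conditionally independent copy of $(\Xi,T)$. By (T4) and (T5), the conditional chi-square divergence is

$$\mathbb E\,e^{\langle\Xi,\Xi'\rangle/c_0}-1\le\mathbb E\,d^{|T\cap T'|/4}-1\le\exp(d^{1/4}q^2/M)-1\to0 .$$

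This proves (a).

**Step 4: proof of (b).** We use the Hermite calculation familiar from spiked covariance models (Bandeira et al., 2020). Let $H_\gamma$ be the orthonormal Hermite basis for $P_0$. Under $N(0,I+A)^{\otimes n}$, the mean of $H_\gamma$ vanishes for odd $|\gamma|$. For even $|\gamma|$, it is a homogeneous polynomial of degree $|\gamma|/2$ in $A$.

For small $A,A'$, the inner product of the two likelihood ratios is $\det(I-AA')^{-n/2}$. Matching homogeneous terms in Parseval's identity gives polynomial identities, which therefore hold for all $A,A'$. Consequently,

$$\sum_{|\gamma|\le D}(\mathbb E_1H_\gamma)^2=\mathbb E\sum_{j\le D/2}[z^j]\det(I-zAA')^{-n/2}. \tag{S.9}$$

Here $A,A'$ are independent draws with supports $T,T'$, and $[z^j]$ extracts a coefficient.

Let $\ell=|T\cap T'|$. If $\ell=0$, the inner sum is 1. Otherwise, comparing traces of powers shows that the determinant is unchanged when both matrices are restricted to the $4\ell$ common coordinates. By (S.7) and (S.8), their entries are at most $C\sqrt{\log q/q}$ in magnitude.

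Let $\theta_r$ be the eigenvalues of the restricted product. The sum of their moduli is at most its nuclear norm, which is at most the product of the two Frobenius norms. Thus

$$\sum_r|\theta_r|\le C\ell^2\log q/q .$$

Take $z_0=\min(1,D^2/\ell^2)$. The assumption in (b) gives, for large $q$,

$$z_0\sum_r|\theta_r|\le\frac{CD^2\log q}q\le\frac12,\qquad nz_0\sum_r|\theta_r|\le\frac{CnD\ell\log q}q\le\ell .$$

Also $z_0^{-D/2}=\max(1,\ell/D)^D\le e^\ell$. The coefficients in (S.9) are bounded in modulus by those of $\prod_r(1-z|\theta_r|)^{-n/2}$. The inner sum is therefore at most

$$z_0^{-D/2}\prod_r(1-z_0|\theta_r|)^{-n/2}\le e^{2\ell}.$$

By (T5), (S.9) is at most $\exp(e^2q^2/M)=1+o(1)$. The constant polynomial contributes 1. Expanding $f-\mathbb E_0f$ in the Hermite basis and applying the Cauchy–Schwarz inequality proves (b). ∎

### S7. Proof of Theorem 4.5

Put $\varepsilon=\sqrt{\log d/n}$.

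(a) Split each sample into three nearly equal parts. Divide every variable by its root mean square in the first part. With probability at least $1-C/d$, the other two parts are conditionally Gaussian with covariance matrices $\widetilde R_g$ satisfying $\|\widetilde R_g-R_g\|_2\le C\varepsilon$. Put $M=\widetilde R_Y-\widetilde R_X$.

Under the null, $R_X=R_Y$, so $\|M_{UU}\|_F^2\le C\varepsilon^2|U|$ for all $U$.

Under the alternative, let $T$ be the set of non-isolated nodes. Then $|T|\le2s$ and $\mu(T)=0$. By Lemma S1, the two partial correlation matrices on $T$ differ by at least $\beta\sqrt{|T|}$ in Frobenius norm. Inversion and diagonal normalization are Lipschitz in this norm on well-conditioned matrices. Hence $\|M_{TT}\|_F^2\ge c\beta^2|T|$.

Let $M+E'$ and $M+E''$ be the estimates of $M$ from the second and third parts. Put

$$Q_U=\langle(M+E')_{UU},(M+E'')_{UU}\rangle .$$

Use (T1) entrywise with $x=4\log d$, and on each set $U$ of size $u$ with $x=4u\log d$. With probability at least $1-C/d$, simultaneously over $U$,

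$$\|E'_{UU}\|_F\le C\varepsilon u,\qquad\|E'_{UU}\|_2\le C(1+\varepsilon^2u).$$

Apply the second bound of (T1) to $\langle M_{UU},E'_{UU}\rangle$ and, conditionally on $E'$, to $\langle(M+E')_{UU},E''_{UU}\rangle$. Since $\|M\|_2\le C$, the same union bound gives

$$\big|Q_U-\|M_{UU}\|_F^2\big|\le C\big(\varepsilon\sqrt u\,\|M_{UU}\|_F+\varepsilon^2u^{3/2}+\varepsilon^4u^2\big).$$

For $u\le2s$, the sample size condition makes $\varepsilon^2\sqrt u$ an arbitrarily small multiple of $\beta^2$. The right side is then at most $\|M_{UU}\|_F^2/2+C\varepsilon^2u^{3/2}$.

Under the null, $Q_U\le C_1\varepsilon^2|U|^{3/2}$ for all $|U|\le2s$. Under the alternative, $Q_T\ge c\beta^2|T|-C\varepsilon^2|T|^{3/2}$, which exceeds that threshold. The test rejects if the threshold is exceeded for some $|U|\le2s$.

(b) When the units match, one common rescaling puts both observed vectors on the scale of Section S2. By (S.1),

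$$c\beta\|\Omega\|_{1,1}\le c\|\Omega\|_F^2\le\langle\Omega,\Sigma_X\Omega\Sigma_Y\rangle\le\|\Omega\|_{1,1}\|\Sigma_Y-\Sigma_X\|_{\max}.$$

So $\max_{i,j}|\Sigma_{Y,ij}-\Sigma_{X,ij}|/(\Sigma_{X,ii}\Sigma_{X,jj})^{1/2}$ is zero under the null and at least $c\beta$ under the alternative. This quantity is unchanged by a common rescaling. By (T1), its sample version has error at most $C\varepsilon$ with probability at least $1-C/d$. Thresholding it gives the test. ∎

## References

Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley.

Bandeira, A. S., Kunisky, D. and Wein, A. S. (2020). Computational hardness of certifying bounds on constrained PCA problems. *Innovations in Theoretical Computer Science*.

Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Review of Economic Studies* **81** 608–650.

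Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics* **280** 643–689.

Das, A. and Kempe, D. (2011). Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *International Conference on Machine Learning*.

Hellstern, M., Kim, B. and Shojaie, A. (2026). Assumption-lean inference for spectral differential network analysis of high-dimensional time series. arXiv:2609.13609.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** 13–30.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics* **4** 1476–1526.

Kim, B., Liu, S. and Kolar, M. (2021). Two-sample inference for high-dimensional Markov networks. *Journal of the Royal Statistical Society, Series B* **83** 939–962.

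Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. *Bernoulli* **3** 55–77.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Liu, H., Lafferty, J. and Wasserman, L. (2009). The nonparanormal: semiparametric estimation of high dimensional undirected graphs. *Journal of Machine Learning Research* **10** 2295–2328.

Liu, W. (2017). Structural similarity and difference testing on multiple sparse Gaussian graphical models. *The Annals of Statistics* **45** 2680–2707.

Mohan, K., London, P., Fazel, M., Witten, D. and Lee, S.-I. (2014). Node-based learning of multiple Gaussian graphical models. *Journal of Machine Learning Research* **15** 445–488.

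Neykov, M., Lu, J. and Liu, H. (2019). Combinatorial inference for graphical models. *The Annals of Statistics* **47** 795–827.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *The Annals of Statistics* **43** 991–1026.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12** 389–434.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xia, Y., Cai, T. and Cai, T. T. (2015). Testing differential networks with applications to the detection of gene-gene interactions. *Biometrika* **102** 247–266.

Xu, P. and Gu, Q. (2016). Semiparametric differential graph models. *Advances in Neural Information Processing Systems* **29** 1064–1072.

Yuan, H., Xi, R., Chen, C. and Deng, M. (2017). Differential network analysis via lasso penalized D-trace loss. *Biometrika* **104** 755–770.

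Zhao, B., Ma, C. and Kolar, M. (2024). Trans-Glasso: a transfer learning approach to precision matrix estimation. arXiv:2411.15624.

Zhao, S. D., Cai, T. T. and Li, H. (2014). Direct estimation of differential networks. *Biometrika* **101** 253–268.

Zhou, X., Tan, K. M. and Lu, J. (preprint). Inferring hub nodes on differential Gaussian graphical models. *Statistica Sinica*, doi:10.5705/ss.202023.0298.
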